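# THE EXACT COMPLEXITY OF ADAM-TYPE PRECONDITIONING WITH WEIGHT DECAY ON CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

This paper determines how fast AdamW and its Nesterov version NAdamW converge on smooth convex problems when the weight decay is a fixed constant. Let $\kappa=L/(\lambda\alpha)$, where $L$ is the smoothness constant, $\lambda$ is the decay and $\alpha$ is the floor of the preconditioner. With constant hyperparameters, NAdamW converges from every starting point in $\mathcal O(\kappa^{8/9}\ln\frac1\varepsilon)$ iterations, without strong convexity. The exponent improves to $2/3$ when the limit lies well inside the cube $\|w\|_\infty\le1/\lambda$, and to $1/2$ when it lies near the center. All three exponents are optimal over constant tunings. For AdamW the optimal exponent is $1$.

**Keywords** AdamW · NAdamW · Weight Decay · Acceleration · Lower Bounds

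## 1 Introduction

Training a model usually comes down to the problem

$$\min_{w\in\mathbb R^d}f(w).\tag{1}$$

The most widely used solvers rescale the gradient by a diagonal matrix $D_t$. Adam [Kingma and Ba, 2014] builds $D_t$ from a moving average of squared gradients, and Nadam [Dozat, 2016] adds Nesterov momentum. Following Loshchilov and Hutter [2017], a regularizer $r$ is kept outside the rescaling. Without momentum the step is

$$w_{t+1}=w_t-\eta D_t^{-1}\nabla f(w_t)-\eta\nabla r(w_t).\tag{2}$$

Kreinin and Beznosikov study (2) for convex $L$-smooth $f$, $l$-smooth $r$ and $\alpha I\preceq D_t\preceq\Gamma I$. Their main theorem states that some iterate satisfies

$$\|\nabla f(w_t)+D_t\nabla r(w_t)\|^2\le\varepsilon\tag{3}$$

within $\mathcal O(\Delta_0\Gamma(L+l\alpha)/(\alpha\varepsilon))$ steps at the best step size, where $\Delta_0$ is an initial gap. Under strong convexity they state a linear, non-accelerated rate. Both arguments telescope a function that depends on $D_t$, so they do not cover a changing preconditioner.

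Other work handles a changing $D_t$ under restrictions. Zhou et al. [2024] let the decay vanish exponentially. Li et al. [2025] prove nonconvex stochastic rates for AdamW and NAdamW with a decay that shrinks with the horizon. For constant decay, Xie and Li [2024] identify the limit of AdamW, assuming that it exists. Wang and Ning [2026] obtain convergence in continuous time for sufficiently small decay. As they report, Su et al. [2026] identify an implicit objective for the continuous dynamics and show that its local minima can be unstable.

Acceleration is known locally for Adam without decay [Dereich et al., 2025] and for redesigned Adam-inspired methods [Yu et al., 2026]. It is also known for schemes that apply a fixed mirror map to the momentum [Lan and Zhou, 2018, Pethick et al., 2026]. We know of no global accelerated rate that allows both a moving average of squared gradients and a constant decay.

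Our contributions are the following.

- **Global linear convergence.** For every constant decay, we prove (3) for the last iterate with $\ln\frac1\varepsilon$ in place of $\frac1\varepsilon$. Convexity suffices, and $\Gamma$ appears only inside the logarithm.
- **Acceleration.** NAdamW reduces the factor $\kappa=L/(\lambda\alpha)$ to $\kappa^{8/9}$ on every problem, and to $\kappa^{2/3}$ or $\kappa^{1/2}$ depending on the position of the limit.
- **Matching lower bounds.** No constant tuning of NAdamW improves these factors, and no constant tuning of AdamW improves on $\kappa$.

## 2 Problem statement

We take the weight decay regularizer $r(w)=\frac\lambda2\|w\|^2$. Some restriction on $r$ is necessary. For $f=\frac12(w_1+2w_2)^2$, $r=\frac12(w_1+w_2)^2$ and $D_t=\operatorname{diag}(1,3)$, we have $\det(\nabla^2f+D_t\nabla^2r)=-1$. Hence (2) diverges along an eigenvector for every $\eta>0$.

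We analyze the two methods in the form given by Li et al. [2025], with the stabilizer under the root and no bias correction. Gradients are exact.

**Algorithm 1** AdamW and NAdamW

**Require:** $\eta,\lambda,\alpha>0$, $\ \beta_1,\beta_2\in[0,1)$, $\ w_0$, $\ m_{-1}=v_{-1}=0$
**for** $t=0,1,\dots$ **do**
  $g_t=\nabla f(w_t)$
  $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
  $v_t=\beta_2v_{t-1}+(1-\beta_2)\,g_t\odot g_t$
  $D_t=\operatorname{diag}\big(\sqrt{v_t+\alpha^2}\big)$
  $n_t=m_t$ (AdamW)
  $n_t=\beta_1m_t+(1-\beta_1)g_t$ (NAdamW)
  $w_{t+1}=w_t-\eta D_t^{-1}n_t-\eta\lambda w_t$
**end for**

For $\beta_1=0$ both methods reduce to (2). Their fixed points are the stationary points of

$$\tilde F(w)=f(w)-\frac\alpha\lambda\sum_{i=1}^d\sqrt{1-\lambda^2w_i^2},\qquad\|w\|_\infty\le1/\lambda .$$

Implicit objectives of this kind appear in Chen et al. [2024] and Su et al. [2026]. For convex $f$, the function $\tilde F$ is $\lambda\alpha$-strongly convex and has infinite slope at the boundary of the cube. It therefore has a unique minimizer $w^*$, which is interior. Coordinatewise,

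$$g^*:=\nabla f(w^*)=\mu D^*,\qquad\mu:=-\lambda w^*,\qquad D^*:=\sqrt{g^{*2}+\alpha^2}=\frac{\alpha}{\sqrt{1-\mu^2}} .$$

Thus $\lambda$ and $\alpha$ determine the problem being solved, while $(\eta,\beta_1,\beta_2)$ is a *tuning* that does not move the solution. An accelerated proximal method applied directly to $\tilde F$ has complexity factor $\sqrt\kappa$. We ask what Algorithm 1 itself can achieve. Throughout,

$$a=1-\beta_1,\qquad b=1-\beta_2,\qquad c=\eta\lambda .$$

## 3 Theory

**Assumption 1** (Convex). *The function $f$ is convex and bounded below.*

**Assumption 2** ($L$-smoothness). *The gradient of $f$ is $L$-Lipschitz. Enlarging $L$ if needed, $\kappa=L/(\lambda\alpha)\ge1$.*

**Assumption 3** (Position of the limit). *A number $u\in(0,1]$ satisfies $\lambda\|w^*\|_\infty\le u$.*

Assumption 3 always holds with $u=1$. With the convention $1/0=\infty$, define

$$\chi=\min\Big\{\frac1{1-u^2},\ \kappa^{2/3}\Big\},\qquad\Lambda=\max\Big\{\sqrt\kappa,\ (\chi u^2\kappa^2)^{1/3}\Big\}\le\kappa^{8/9}.$$

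**Theorem 1.** *Let Assumptions 1, 2, 3 hold, put $\gamma=\min\{1,\frac1{16a},\frac a{16u^2}\}$, and let the tuning satisfy*

$$b\le\frac{a\gamma}{40},\qquad\eta\le\min\Big\{\frac{\alpha}{2aL},\ \frac{a\gamma}{2\lambda}\Big\}.$$

*Set $\rho=\min\{\frac c2,\frac b{100\chi}\}$. For every $w_0\in\mathbb R^d$ and all $t\ge0$, the iterates of NAdamW satisfy*

$$\lambda^2\|w_t-w^*\|^2\le\frac{M}{(1+\rho)^{t}},\qquad\|\nabla f(w_t)+D_t\nabla r(w_t)\|^2\le\frac{4\Gamma^2M}{(1+\rho)^{t}} .$$

*Here $G=\|\nabla f(w_0)\|+\|g^*\|$, $\ \Gamma=\alpha+G+L\sqrt M/\lambda$, and*

$$M=\lambda^2\|w_0-w^*\|^2+\frac{10}{\eta\gamma u^2\alpha}\Big(f(w_0)-\inf f+G\|w_0-w^*\|+\frac{\eta G^2}{\alpha b}\Big).$$

For example, the usual values $\beta_1=0.9$, $\beta_2=0.999$ are admissible when $u=1/8$.

**Theorem 2.** *Let Assumptions 1, 2, 3 hold. Take $a=\Lambda/\kappa$ and the largest $b$ and $\eta$ allowed by Theorem 1. Then NAdamW satisfies (3) for all $t\ge T$, where*

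$$T=\mathcal O\Big(\Lambda\,\ln\Big(2+\frac{\Gamma^2M}{\varepsilon}\Big)\Big).$$

For the lower bounds, let $\mathcal F$ be the class of functions, in any dimension, that satisfy Assumptions 1, 2, 3 and grow superlinearly. A tuning *has rate* $\rho\in(0,1)$ if, for each $f\in\mathcal F$,

$$\|w_t-w^*\|=\mathcal O\big((1-\rho)^t\big)$$

uniformly on bounded sets of initial states $(w_0,m_{-1},v_{-1})$ with $v_{-1}\ge0$. The proof of Theorem 1 covers all these states, so the tuning of Theorem 2 has rate $\Omega(1/\Lambda)$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $\kappa\ge1$ and $u\in(0,1]$:*

1. *if a tuning of NAdamW has rate $\rho$, then $\rho\le C/\Lambda$;*
2. *if a tuning of AdamW has rate $\rho$, then $\rho\le C/\kappa$.*

Theorem 1 with $\beta_1=0$ attains the second bound. The best possible value of $1/\rho$ is therefore as follows.

| Position of the limit | AdamW | NAdamW |
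|---|---|---|
| $u\le\kappa^{-1/4}$ | $\Theta(\kappa)$ | $\Theta(\kappa^{1/2})$ |
| $\kappa^{-1/4}\le u\le1/2$ | $\Theta(\kappa)$ | $\Theta((u\kappa)^{2/3})$ |
| arbitrary ($u=1$) | $\Theta(\kappa)$ | $\Theta(\kappa^{8/9})$ |

Both new exponents come from the second moment. A gradient spike inflates $D_t$, after which the decay pulls the iterate back. If $D_t$ relaxes too quickly, this repeats forever, which forces the exponent $2/3$. Near the boundary of the cube the preconditioner also settles $\chi$ times more slowly, which gives $8/9$.

The numerical constants are not optimized. Theorem 3 concerns constant tunings and arbitrary initial moments, and makes no claim about schedules.

## 4 Appendix

The upper bound combines a vector inequality, which uses convexity, with a scalar inequality that holds for arbitrary gradients. Fenchel gaps appear in the Lyapunov function of Chen et al. [2024], and Lemma 1 is a multiplier inequality in the spirit of Lessard et al. [2016]. The telescoping of $\ln D_t$ follows an idea of Xie and Li [2024]. The use of symmetric cycles against momentum methods is due to Goujaud et al. [2023], and part 2 of Theorem 3 adapts their heavy-ball argument.

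### 4.1 Proof of Theorem 1

Write $\beta=\beta_1$, $b'=b/(1-b)$, $\nu=b'/a$ and $\phi=\gamma u^2$. The hypotheses give

$$a\gamma\le\tfrac1{16},\qquad\phi\le\tfrac a{16},\qquad b\le\tfrac1{640},\qquad\nu\le\tfrac\gamma{39},\qquad c\le\tfrac{a\gamma}2\le\tfrac1{32}.\tag{4}$$

Let $f^*$ be the convex conjugate of $f$. We allow any start with $v_{-1}\ge0$ and $f^*(m_{-1})<\infty$. This includes $m_{-1}=0$, because $f^*(0)=-\inf f$. Put

$$x_t=w_t-w^*,\qquad y_t=g_t-g^*,\qquad p_t=m_t-g^*,$$
$$s_t=D_t^{-1}n_t-\mu,\qquad q_t=g_{t+1}-m_t,\qquad\psi_t=g_{t+1}-g_t .$$

Then $x_{t+1}=(1-c)x_t-\eta s_t$ and $p_{t+1}=p_t+aq_t$.

**Lemma 1.** *There are numbers $\Pi_t\ge\frac\gamma{4L}\|y_t\|^2$ such that*

$$\Pi_{t+1}\le(1-c)\Pi_t-\eta\langle q_t+\gamma p_t,s_t\rangle-\frac{3\eta a}{4\alpha}\|\psi_t\|^2 .$$

*Proof.* Convex $L$-smooth functions satisfy [Nesterov, 2004, Theorem 2.1.5]

$$f(w')\ge f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac1{2L}\|\nabla f(w')-\nabla f(w)\|^2.\tag{5}$$

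Let $B_t=f(w_t)-f(w^*)-\langle g^*,x_t\rangle$. By (5), $B_t\ge\frac1{2L}\|y_t\|^2$ and

$$B_{t+1}\le B_t+\langle y_{t+1},x_{t+1}-x_t\rangle-\tfrac1{2L}\|\psi_t\|^2,\qquad B_{t+1}\le\langle y_{t+1},x_{t+1}\rangle .$$

Adding these with weights $1-c$ and $c$ gives

$$B_{t+1}\le(1-c)B_t-\eta\langle q_t+p_t,s_t\rangle-\tfrac{1-c}{2L}\|\psi_t\|^2.\tag{6}$$

Next let $\ell(w,m)=f(w)+f^*(m)-\langle m,w\rangle\ge0$ and $\ell_t=\ell(w_t,m_t)$. The function $\ell(w_{t+1},\cdot)$ is convex and vanishes at $g_{t+1}$. Using $\beta\le1-c$ and then (5),

$$\ell_{t+1}\le(1-c)\,\ell(w_{t+1},m_t)\le(1-c)\Big(\ell_t+\langle q_t,x_{t+1}-x_t\rangle-\tfrac1{2L}\|\psi_t\|^2\Big).$$

We also have $(1-c)(x_{t+1}-x_t)=-\eta s_t-cx_{t+1}$ and

$$\langle p_{t+1},x_{t+1}\rangle=a\langle q_t,x_{t+1}\rangle+(1-c)\langle p_t,x_t\rangle-\eta\langle p_t,s_t\rangle .$$

With $\gamma_0=c/a\le\gamma/2$, the quantity $A_t=\ell_t+\gamma_0\langle p_t,x_t\rangle$ therefore satisfies

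$$A_{t+1}\le(1-c)A_t-\eta\langle q_t+\gamma_0p_t,s_t\rangle-\tfrac{1-c}{2L}\|\psi_t\|^2.\tag{7}$$

Moreover $A_t=(1-\gamma_0)\ell_t+\gamma_0\big(B_t+\ell(w^*,m_t)\big)\ge0$. Define

$$\Pi_t=\frac{1-\gamma}{1-\gamma_0}A_t+\frac{\gamma-\gamma_0}{1-\gamma_0}B_t\ \ge\ \frac\gamma2B_t .$$

The claim follows from (6), (7) and $\frac{1-c}{2L}\ge\frac{3\eta a}{4\alpha}$. □

Now fix one coordinate and omit its index. Symbols without a time index refer to time $t$, and $\Delta X=X_t-X_{t-1}$. Define

$$z_t=\frac{m_t}{D_t},\qquad j=\frac{g-m}{D},\qquad h=\frac gD-\mu,\qquad\delta=D-D^*,$$
$$\omega=\frac{\alpha^2}{D^{*2}}-\frac{\alpha^2}{D^2},\qquad\tau=1-\frac{D_{t-1}^2}{D^2},\qquad\theta=\frac{D}{D+D_{t-1}}\in(0,1).$$

Then $s=z-\mu+aj$, $\ h=s+\beta j$, $\ \beta\Delta m=aDj$ and $\Delta D=\theta\tau D$. The recursion for $v_t$ gives

$$\frac\tau{b'}=\frac{g^2}{D^2}-\mu^2-\omega,\qquad\frac{g^2}{D^2}\le\frac1b.\tag{8}$$

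Since $\omega=\alpha^2\delta(D+D^*)/(DD^*)^2$ and $D,D^*\ge\alpha$,

$$\omega\le1,\qquad\max\{D,D^*\}\,\omega^2\le2\delta\omega,\qquad\delta\omega=\frac{(1-\mu^2)\delta^2}{D}+\frac{\alpha^2\delta^2}{D^2D^*}.\tag{9}$$

Let $S(D)=D-D^*-D^*\ln(D/D^*)\ge0$ and $k_0=\frac1{b'}-\frac{\beta^2\mu^2}a>0$. The potential of the coordinate is $H_t=K_t+\phi E_{t-1}$, where

$$K_t=\frac{(m_t-\mu D_{t-1})^2}{2aD_{t-1}},\qquad E_t=k_0S(D_t)-\frac{\beta^2}a\Big(\mu(m_t-\mu D_t)-\frac{D^*}2(z_t^2-\mu^2)\Big).$$

**Lemma 2.** *For any sequence of gradients,*

$$H_{t+1}-H_t-(q+\gamma p)s\le\frac{a}{2\alpha}\psi^2-\frac\gamma8Ds^2-\frac\phi{10}\Big(Dj^2+D^*(s^2+j^2)+\delta\omega\Big).$$

*Proof.* For every real $e$, expanding with (8) gives

$$-\frac\tau{b'}(e^2-\mu^2)=\mu^2\Big(\frac gD-e\Big)^2-\Big(\frac{eg}D-\mu^2\Big)^2+\omega(e^2-\mu^2).\tag{10}$$

As $\omega\le1$, the last term satisfies

$$\omega(e^2-\mu^2)=\omega(e-\mu)^2+2\mu\omega(e-\mu)\le2(e-\mu)^2+\mu^2\omega^2.\tag{11}$$

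*Step 1: the change of $K$.* From $m_{t+1}=m+aq$ and $q-Dj=\psi$,

$$K_{t+1}-qs=\frac{D(z-\mu)^2}{2a}+\frac a{2D}\psi^2-\frac a2Dj^2 .$$

The function $\xi\mapsto(m-\mu\xi)^2/\xi$ is convex for $\xi>0$, with derivative $\mu^2-z^2$ at $D$. Hence

$$\frac{D(z-\mu)^2}{2a}-K_t\le-\frac{\theta D}{2a}\,\tau(z^2-\mu^2).$$

Apply (10) and (11) with $e=z$, and put $W=zg/D-\mu^2$. Since $(z-\mu)^2\le2s^2+2a^2j^2$,

$$K_{t+1}-K_t-qs\le\frac{a\psi^2}{2\alpha}-\frac a2Dj^2+\nu D\Big(\frac{u^2}2(j^2+\omega^2)+2s^2+2a^2j^2\Big)-\frac\nu2\theta DW^2.\tag{12}$$

*Step 2: the change of $E$.* We express $\mu s$ in two ways. First, we have $2\mu h=\tau/b'+\omega-h^2$, $\ D\tau=2\Delta D-\theta^2\tau^2D$ and $Ds=Dh-\frac{\beta^2}a\Delta m$. Therefore

$$\mu Ds=k_0\Delta D-\frac{\beta^2\mu}a\Delta(m-\mu D)-\frac{\theta^2\tau^2D}{2b'}+\frac D2(\omega-h^2).\tag{13}$$

Second, the relations $g=m+Dj$, $\ n=m+aDj$ and $\beta m_{t-1}=\beta m-aDj$ give

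$$g^2-n^2=\frac{\beta^2}a\Delta(m^2)+(1+a\beta)D^2j^2 .$$

Also $\Delta(m^2)/D^2=\Delta(z^2)+\tau z_{t-1}^2$ and $2\mu s=n^2/D^2-\mu^2-s^2$. With (8),

$$2\mu s=k_0\tau+\omega-s^2-(1+a\beta)j^2-\frac{\beta^2}a\Delta(z^2)-\frac{\beta^2}a\tau(z_{t-1}^2-\mu^2).\tag{14}$$

The bound $\tau\le2\ln(D/D_{t-1})$ gives $\Delta S\le\Delta D-D^*\tau/2$. Multiplying (14) by $D^*/2$ and subtracting (13), we obtain

$$\Delta E-\mu\delta s\le-\frac{\delta\omega}2-\frac{D^*}2(s^2+j^2)+\frac D2h^2+\frac{\theta^2\tau^2D}{2b'}-\frac{D^*\beta^2}{2a}\tau(z_{t-1}^2-\mu^2).$$

We estimate the last three terms in turn. Young's inequality gives $\frac12h^2\le\frac34s^2+\frac32j^2$. By (8), $\tau/b'=W+jg/D-\omega$, so

$$\frac{\theta^2\tau^2D}{2b'}\le\frac32b'D\Big(\theta W^2+\frac{j^2}b+\omega^2\Big).$$

For the third term take $e=m_{t-1}/D$. Then $e^2=(1-\tau)z_{t-1}^2$, so $\tau z_{t-1}^2\ge\tau e^2$. Further, $\beta(g/D-e)=j$ and

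$$\beta^2(e-\mu)^2=\big(\beta s-(1-\beta^2)j\big)^2\le s^2+j^2 .$$

Now (10) and (11) yield

$$-\frac{\beta^2}a\tau(z_{t-1}^2-\mu^2)\le\nu\big(3(s^2+j^2)+\omega^2\big).$$

Since $b'/b\le640/639$, these estimates give

$$\begin{aligned}\Delta E-\mu\delta s\le{}&-\frac{\delta\omega}2-\frac{1-3\nu}2D^*(s^2+j^2)+\frac34Ds^2+3.01\,Dj^2\\&+\frac32b'D(\theta W^2+\omega^2)+\frac\nu2D^*\omega^2.\end{aligned}\tag{15}$$

*Step 3: summation.* We have $p=Ds-aDj+\mu\delta$. Use $\gamma ajs\le a\gamma^2s^2+\frac a4j^2$ and $-\mu\delta s\le\frac34Ds^2+\frac{\mu^2\delta^2}{3D}$. Together with $(1-u^2)\mu^2\le u^2(1-\mu^2)$ and (9), these give

$$-\gamma ps+\phi\mu\delta s\le\Big(-\gamma+a\gamma^2+\frac34(\gamma-\phi)\Big)Ds^2+\frac a4Dj^2+\frac\phi3\delta\omega.\tag{16}$$

Add (12), (16) and $\phi$ times (15), and bound the terms in $\omega^2$ by (9). Besides $\frac a{2\alpha}\psi^2$, the right side consists of the following nonnegative quantities, whose coefficients are bounded by (4).

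| Quantity | Coefficient | At most |
|---|---|---|
| $Ds^2$ | $-\frac\gamma4+a\gamma^2+2\nu$ | $-\gamma/8$ |
| $Dj^2$ | $-\frac a4+\frac{\nu u^2}2+2\nu a^2+3.01\phi$ | $-a/20\le-\phi/10$ |
| $\delta\omega$ | $-\frac\phi6+\nu u^2+3b'\phi+\nu\phi$ | $-\phi/10$ |
| $D^*(s^2+j^2)$ | $-\frac{1-3\nu}2\phi$ | $-\phi/10$ |
| $\theta DW^2$ | $\frac\nu2(3a\phi-1)$ | $0$ |

This proves the lemma. □

Define

$$R_t=\frac a{4\alpha}\psi^2+\frac\gamma8Ds^2+\frac\phi{10}\Big(Dj^2+D^*(s^2+j^2)+\delta\omega+\frac{y^2}{\alpha\kappa}\Big).$$

**Lemma 3.** *We have $|H_{t+1}|\le\frac{100\chi}bR_t$.*

*Proof.* Let $Q=(D+D^*)(s^2+j^2)+\delta\omega+\frac{y^2}{\alpha\kappa}$, so that $\phi Q\le10R_t$. We first show that $S:=S(D)\le8\chi Q$.

The formula $S=\int_{D^*}^D(1-D^*/\xi)\,d\xi$ gives

$$\frac{\delta^2}{2(D+D^*)}\le S\le\frac{\delta^2}D.\tag{17}$$

By (9), $S\le Q/(1-\mu^2)\le Q/(1-u^2)$. It remains to prove $S\le8\kappa^{2/3}Q$, and for this we may assume $\mu^2\ge\frac12$.

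If $D\le D^*$, the inequality $\ln(1/\xi)\le(1-\xi)/\sqrt\xi$ on $(0,1]$ gives $S\le\delta^2/\sqrt{DD^*}$. Using (17) when $D\ge D^*$, we get in both cases

$$S\le\frac{\delta^2}{D^{2/3}D^{*1/3}}=\Big(\kappa^{2/3}\frac{\alpha^2\delta^2}{D^2D^*}\Big)^{1/3}\Big(\frac{\delta^2}{\alpha\kappa^{1/3}}\Big)^{2/3}\le\kappa^{2/3}\delta\omega+\frac{\delta^2}{\alpha\kappa^{1/3}} .$$

Since $\mu\delta=y-Dh$, we have $\delta^2\le4y^2+4D^2h^2$. Combining the last display with (17),

$$S\le\kappa^{2/3}\delta\omega+\frac{\delta^2}{\max\{D,\alpha\kappa^{1/3}\}}\le\kappa^{2/3}\Big(\delta\omega+\frac{4y^2}{\alpha\kappa}\Big)+4Dh^2\le8\kappa^{2/3}Q .$$

Next, rewrite

$$E_t=k_0S+\frac{\beta^2}a\Big(\frac{D^*}2(z-\mu)^2-\mu\delta(z-\mu)\Big).$$

By (17), $|\mu\delta(z-\mu)|\le\frac{D+D^*}2(z-\mu)^2+\mu^2S$. Hence $|E_t|\le S/b+2Q/a$. Finally, $m_{t+1}=n+a\psi$ gives

$$K_{t+1}=\frac{(Ds+a\psi)^2}{2aD}\le\frac{Ds^2}a+\frac{a\psi^2}\alpha\le\frac8{a\gamma}R_t\le\frac{R_t}{5b}.$$

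Thus $|H_{t+1}|\le\big(\frac1{5b}+\frac{80\chi}b+\frac{20}a\big)R_t\le\frac{100\chi}bR_t$. □

*Proof of Theorem 1.* Let $\sum_i$ denote the sum over coordinates, and put $U_t=(1-\frac c2)\Pi_t+\eta\sum_iH_t$. Lemmas 1 and 2, with $\frac c2\Pi_t\ge\frac{\eta\gamma}{8\alpha\kappa}\|y_t\|^2$, give

$$U_{t+1}+\frac c2\Pi_{t+1}+\eta\sum_iR_t\le U_t.\tag{18}$$

By Lemma 3 and the definition of $\rho$, this implies $(1+\rho)U_{t+1}\le U_t$.

We check that $U_t\ge0$. In each coordinate,

$$|z_t|\le\frac\beta{\sqrt{1-b}}|z_{t-1}|+\frac a{\sqrt b},\qquad\beta<\sqrt{1-b}.$$

So $z_t$ and $s_t$ are bounded, and hence so are $x_t$, $g_t$ and $m_t$. Since $E_t\ge-(|m_t|+D^*)/a$, the sequence $U_t$ is bounded below. Then (18) forces $R_t\to0$, and Lemma 3 gives $H_t\to0$. The nonincreasing sequence $U_t$ therefore has a nonnegative limit.

Now (18) and $D+D^*\ge2\alpha$ imply $\sum_i(s^2+j^2)\le5U_t/(\eta\phi\alpha)$. For any $M\ge\lambda^2\|x_0\|^2+10U_0/(\eta\phi\alpha)$ we obtain

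$$\|s_t\|^2\le\tfrac12M(1+\rho)^{-t},\qquad\|h_t\|^2\le M(1+\rho)^{-t}.$$

By convexity, $\|\lambda x_{t+1}\|^2\le(1-c)\|\lambda x_t\|^2+c\|s_t\|^2$. As $1-\frac c2\le\frac1{1+\rho}$, induction gives $\|\lambda x_t\|^2\le M(1+\rho)^{-t}$.

For zero initial moments, it follows that $\|D_t\|\le\alpha+\sup_k\|g_k\|\le\Gamma$. The identity $g_t+\lambda D_tw_t=D_t(h_t+\lambda x_t)$ then gives the second bound of the theorem.

It remains to bound $U_0$ for zero initial moments. We have $\ell_0\le\ell(w_0,0)=f(w_0)-\inf f$, so $\Pi_0\le f(w_0)-\inf f+G\|x_0\|$. In each coordinate,

$$K_0\le\frac{ag_0^2}\alpha+\frac{\mu^2\alpha}a,\qquad E_{-1}\le\frac{S(\alpha)}b+\frac{\mu^2\alpha}a .$$

Both $\mu^2\alpha$ and $S(\alpha)$ are at most $g^{*2}/\alpha$. Hence $\sum_iH_0\le G^2/(\alpha b)$, and the stated $M$ is admissible. □

If $f$ is superlinear, then $f^*$ is finite and continuous, so $U_0$ is bounded on bounded sets of initial states. The tuning then has rate $\rho/4$ in the sense of Section 3.

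### 4.2 Proof of Theorem 2

*Proof.* With $a=\Lambda/\kappa\le1$, the definition of $\Lambda$ gives $a\ge1/\Lambda$ and $a^2/u^2\ge\chi/\Lambda$. If $u^2\le\frac12$, then $\chi\le2$, so $a\ge\chi/(2\Lambda)$. If $u^2>\frac12$, then $a\ge a^2/(2u^2)\ge\chi/(2\Lambda)$. Therefore

$$a\gamma\ge\frac1{16}\min\Big\{a,\frac{a^2}{u^2}\Big\}\ge\frac\chi{32\Lambda}.$$

It follows that $c=\min\{\frac1{2\Lambda},\frac{a\gamma}2\}\ge\frac1{64\Lambda}$ and $\frac b\chi\ge\frac1{1280\Lambda}$. So $\rho=\Omega(1/\Lambda)$ in Theorem 1. □

### 4.3 Proof of Theorem 3

Auxiliary letters from Section 4.1 are reused here, and still $\beta=1-a$. Replacing $w$ by $\lambda w$ and $f$ by $\frac\lambda\alpha f(\cdot/\lambda)$, we may assume $\lambda=\alpha=1$, $L=\kappa$ and $\eta=c$.

**Lemma 4.** *If a tuning of either method has rate $\rho$, then $\rho\le\min\{a,b,c\}$ and $ac\kappa\le4$. For NAdamW, let $\mu\in[0,u]$, $\mu<1$ and $k=c\kappa\sqrt{1-\mu^2}$. Then for all $x\le\rho$,*

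$$P(x):=(c-x)(a-x)(b-x)+k\Big[a\big(1-(1+\beta)x\big)(b-x)-\mu^2b(1-x)(a-x)\Big]\ge0 .$$

*Proof.* Work in dimension one. The convergence is locally uniform and the iteration is continuous, so trajectories that start close to the fixed state stay close to it.

Take $f\in\mathcal F$ affine near $w^*$, with $g^*\ne0$. Perturbing only $w_0$ gives $w_t-w^*=(1-c)^t(w_0-w^*)$. Perturbing only $m_{-1}$, or only $v_{-1}$, makes $w_{t+1}-w^*-(1-c)(w_t-w^*)$ of exact order $(1-a)^t$, or $(1-b)^t$. Hence $\rho\le\min\{a,b,c\}$.

Now take $f$ quadratic with curvature $\kappa$ and $w^*=-\mu$. As $\rho\le a,b$, the whole state $(w_t,m_{t-1},v_{t-1})$ converges as $\mathcal O(t(1-\rho)^t)$. So all eigenvalues of the Jacobian at the fixed state have modulus at most $1-\rho$. Otherwise, in an adapted norm, a cone around the dominant spectral subspace would be locally invariant, and its points would converge more slowly. This cone is symmetric, so it contains states with $v\ge0$.

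In the linearized NAdamW iteration, the transfer function from $g$ to $n/D$ is

$$\sqrt{1-\mu^2}\,\Big(\frac{a((1+\beta)\xi-\beta)}{\xi-\beta}-\frac{\mu^2b\,\xi}{\xi-1+b}\Big),$$

and the one from $n/D$ to $w$ is $-c/(\xi-1+c)$. The monic characteristic polynomial is thus $P(1-\xi)$. It has no real root above $1-\rho$, so $P(x)\ge0$ for $x\le\rho$.

For $\mu=0$ one eigenvalue is $1-b$. The other two sum to $1-c+\beta-(1+\beta)ac\kappa$ for NAdamW, and to $1-c+\beta-ac\kappa$ for AdamW. The sum exceeds $-2$, so $ac\kappa\le4$. □

When $c\le\frac12$, a periodic scalar sequence $g_t$ fed into Algorithm 1 produces a unique periodic *response* $(w_t,m_t,v_t)$. We construct cycles by choosing $g_t$ first and fitting $f$ to the response.

**Lemma 5.** *There is an absolute constant $C_1$ such that every tuning of NAdamW that has a rate and satisfies $c\le\frac12$ obeys $u^2\kappa^2\,bc\min\{b,c\}\le C_1$.*

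*Proof.* Let $N=\lceil4/\max\{b,c\}\rceil\ge4$, so that $bN,cN\le5$. Put $A=2\sqrt N$ and $Z=ubc\kappa\sqrt N$. Since $Z^2\ge4u^2\kappa^2bc\min\{b,c\}$, it suffices to build a cycle when $Z$ exceeds an absolute constant. Below, $\gtrsim$ hides positive absolute constants.

Use the $N$-periodic input with one spike per period,

$$g_t=-\frac u2+A\Big(\mathbf 1_{t=0}-\frac1N\Big),\qquad0\le t<N .$$

For $x\in(0,1]$ let $\pi^x_t=\frac{x(1-x)^t}{1-(1-x)^N}$. This is a nonincreasing probability vector on $0\le t<N$, and $|\pi^x_t-\frac1N|\le\pi_0^x-\pi^x_{N-1}\le x$. The response has

$$n_t=-\frac u2+A\Big(\beta\pi^a_t+a\mathbf 1_{t=0}-\frac1N\Big),\qquad v_t=g_1^2+(g_0^2-g_1^2)\pi^b_t .$$

By Lemma 4, $|n_t+\frac u2|\le2aA\le16ubN/Z\le\frac u4$ for large $Z$. Also $g_0-g_1=A$ and $g_0+g_1\in[A/4,A]$, so $g_0^2-g_1^2\in[N,4N]$. With $|g_1|\le\frac32$ this gives $1\le D_t\le6$.

Both $n_t$ and $D_t$ are nonincreasing over the period. Hence $\zeta_t=-n_t/D_t\in(0,\frac{3u}4]$ is nondecreasing, and for $t\le t'$,

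$$\zeta_{t'}-\zeta_t\ge\frac u4\Big(\frac1{D_{t'}}-\frac1{D_t}\Big)\gtrsim uN(\pi^b_t-\pi^b_{t'}).$$

From $w_{t+1}=(1-c)w_t+c\zeta_t$ we get $w_t\in(0,\frac{3u}4]$ and $w_0=w_N=\sum_t\pi^c_{N-1-t}\zeta_t$. Each weight is at least $(1-c)^N/N\ge4^{-5}/N$. Therefore

$$w_0-\zeta_0\gtrsim u(N\pi^b_0-1),\qquad\zeta_{N-1}-w_0\gtrsim u(1-N\pi^b_{N-1}).$$

The mean $1/N$ of the geometric progression $\pi^b$ lies between the geometric and arithmetic means of its end terms. Consequently,

$$N\pi^b_0-1\ge1-N\pi^b_{N-1}\ge1-(1-b)^{(N-1)/2}\ge bN/8 .$$

It follows that both

$$w_0-w_1=c(w_0-\zeta_0)\qquad\text{and}\qquad w_0-w_{N-1}=\frac c{1-c}(\zeta_{N-1}-w_0)$$

are $\gtrsim ubcN=ZA/(2\kappa)$. For large $Z$ they are at least $A/\kappa$.

Monotonicity of $\zeta$ gives $w_{t+2}-w_{t+1}\ge(1-c)(w_{t+1}-w_t)$ for $0\le t\le N-2$. So once $w$ stops decreasing, it does not decrease again within the period. Thus $w_t\le w_0-A/\kappa$ for all $1\le t<N$.

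Let $f'$ be the continuous function that equals $g_1$ on $[0,w_0-A/\kappa]$ and has slope $\kappa$ elsewhere. Then $f'(w_t)=g_t$ for all $t$, so the response is a nonconstant periodic orbit. Since $f'(0)<0<f'(w_0)$, we have $0<w^*<w_0\le u$. Hence $f\in\mathcal F$, and the tuning has no rate. □

**Lemma 6.** *Let $c\le\frac12$, and let $g_t$ be nonconstant and $N$-periodic with mean $\bar g$, where $|\bar g|\le u$. Let $w_t$ be the response of either method. If*

$$J(k)=\sum_{t=0}^{N-1}g_t\,(w_{t+k}-g_{t+k}/\kappa)$$

*attains its maximum over the integers at $k=0$, then the tuning has no rate.*

*Proof.* In $\mathbb R^N$ put $\mathbf g_t=(g_{t+i})_i$ and $\mathbf w_t=(w_{t+i})_i$. Let $f_0(w)=\max_t\langle\mathbf g_t,w\rangle$ on a sufficiently large closed ball, and $f_0=+\infty$ outside it. The Moreau envelope

$$f(w)=\min_{w'}\Big\{f_0(w')+\frac\kappa2\|w-w'\|^2\Big\}$$

is convex, $\kappa$-smooth and superlinear. It satisfies $\nabla f(w'+g/\kappa)=g$ whenever $g\in\partial f_0(w')$.

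Since $\langle\mathbf g_{t'},\mathbf w_t-\mathbf g_t/\kappa\rangle=J(t-t')$, the hypothesis gives $\mathbf g_t\in\partial f_0(\mathbf w_t-\mathbf g_t/\kappa)$. So $\nabla f(\mathbf w_t)=\mathbf g_t$, and $\mathbf w_t$ is a nonconstant periodic orbit.

At multiples of the all-ones vector $\mathbf 1$ inside the ball, all the linear pieces agree. Their average $\bar g\mathbf 1$ is therefore a subgradient of $f_0$ there. Hence $w^*=-\bar g(1+\bar g^2)^{-1/2}\mathbf 1$, and $f\in\mathcal F$. □

*Proof of Theorem 3.* Since $\Lambda\le\kappa$, in both parts we may assume $\rho\kappa\ge C_0$ for a large absolute constant $C_0$. Lemma 4 then gives

$$a,c\le\frac4{C_0},\qquad\frac{a+c}{ac\kappa}\le\frac2{C_0}.\tag{19}$$

Below, $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in the other parameters.

*Part 1.* Lemmas 4 and 5 give

$$\rho\le\frac2{\sqrt\kappa},\qquad b\rho^2\le\frac{C_1}{u^2\kappa^2}.$$

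It suffices to show $\rho\le8b/\chi$, because then $\rho^3\le8C_1/(\chi u^2\kappa^2)$. For $\chi\le2$ this follows from $\rho\le b$. Let $\chi>2$, so that $u^2>\frac12$. We prove the bound when $b\le a/2$ and rule out the other values of $b$.

*Case $b\le a/2$.* In Lemma 4 choose $\mu^2=1-1/\chi\le u^2$. Then $k=c\kappa/\sqrt\chi\ge c\chi$. Using $\rho\le\min\{a,b,c\}\le\frac12$,

$$0\le P(\rho)\le abc+k(1-\rho)\Big(\frac{ab}\chi-\rho(a-\mu^2b)\Big)\le ka\Big(\frac{2b}\chi-\frac\rho4\Big).$$

This is the required bound.

*Case $b\ge16a$.* Choose $\mu^2=\frac12$, so that $k\ge C_0/\sqrt2$. For large $C_0$,

$$P(-b)\le8b^2+k(1+b)\Big(4ab-\frac{b^2}2\Big)\le8b^2-\frac{kb^2}4<0,$$

which contradicts Lemma 4.

*Case $a/2<b<16a$.* Let $N=\lceil(a+c)^{-1/2}\rceil$ and $\vartheta=2\pi/N$. By (19), $\vartheta=o(1)$, $\ a,b,c=\mathcal O(\vartheta^2)$ and $\vartheta^2/(ac\kappa)=o(1)$. Use the input

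$$g_t=\bar g+y_t,\qquad\bar g=\tfrac18,\qquad y_t=\cos\vartheta t+\sigma\sin2\vartheta t,\qquad|\sigma|\le\tfrac12 .$$

For $1\le l\le4$, the linear maps $g\mapsto n$, $\ g^2\mapsto v$ and $n/D\mapsto w$ multiply the harmonic $e^{il\vartheta t}$ by

$$\frac{a(1+o(1))}{il\vartheta},\qquad\frac{b(1+o(1))}{il\vartheta},\qquad-\frac{c(1+o(1))}{il\vartheta},$$

respectively. So $n_t$ and $v_t$ differ from their means $\bar g$ and $\bar v$ by $\mathcal O(a/\vartheta)=o(1)$. With $\bar D^2=1+\bar v\in[\frac32,2]$, Taylor's formula gives

$$\frac{n_t}{D_t}=\frac1{\bar D}\Big(n_t-\frac{\bar g}{2\bar D^2}(v_t-\bar v)\Big)+o\Big(\frac a\vartheta\Big).$$

Thus, for $l=1,2$, the $l$-th Fourier coefficient of $w-g/\kappa$ equals $\frac{ac}{l^2\vartheta^2\bar D}(\hat\Psi_l+o(1))$, where

$$\Psi=k_1y-k_2y^2,\qquad k_1=1-\frac{b\bar g^2}{a\bar D^2}\in\Big[\frac56,1\Big],\qquad k_2=\frac{b\bar g}{2a\bar D^2}\in\Big[\frac1{64},\frac23\Big].$$

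The first two harmonics of $y_t^2$ are $\sigma\sin\vartheta t$ and $\frac12\cos2\vartheta t$. The input has no harmonics above the second. Hence, up to an additive constant and a positive factor, $J(k)$ equals

$$\tilde J(\varphi)=A_1\cos\varphi+A_2\cos2\varphi+B_1\sin\varphi+B_2\sin2\varphi,\qquad\varphi=k\vartheta,$$

with coefficients that are continuous in $\sigma$ and satisfy

$$(A_1,A_2,B_1,B_2)=\Big(k_1,\ \frac{k_1\sigma^2}4,\ -k_2\sigma,\ \frac{k_2\sigma}8\Big)+o(1).$$

The quantity $B_1+2B_2=-\frac34k_2\sigma+o(1)$ changes sign on $[-\frac12,\frac12]$. Choose $\sigma$ at which it vanishes. Then

$$\tilde J(\varphi)-\tilde J(0)=-(1-\cos\varphi)\big(A_1+2A_2(1+\cos\varphi)+2B_2\sin\varphi\big)\le0,$$

since the last bracket is at least $\frac56-\frac1{12}-o(1)$. By Lemma 6 the tuning has no rate, a contradiction. This proves part 1.

*Part 2.* By (19) we can choose $\vartheta=2\pi/N$ with $\vartheta^2=4(a+c)(1+o(1))$. Use the input $g_t=\sigma\cos\vartheta t$, for which $D_t=1+\mathcal O(\sigma^2)$. As $\sigma\to0$ with the tuning fixed, the ratio of the first Fourier coefficients of $w$ and $g$ under AdamW tends to

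$$Y=\frac{ac}{2(1-\cos\vartheta)-(a+c)(1-e^{-i\vartheta})-ac\,e^{-i\vartheta}} .$$

The denominator has real part $\vartheta^2(1+o(1))$ and imaginary part $-\frac{\vartheta^3}4(1+o(1))$. By (19), $1/\kappa=o(ac/\vartheta^2)$. So $Y-1/\kappa$ has argument $\frac\vartheta4(1+o(1))$.

For small $\sigma>0$, it follows that $J(k)$ is a positive multiple of $\cos(k\vartheta+\varphi_0)$ with $|\varphi_0|<\vartheta/2$. Over the integers this is maximal at $k=0$, and Lemma 6 gives a contradiction. Hence $\rho\kappa<C_0$. □

## References

Lizhang Chen, Bo Liu, Kaizhao Liang, and Qiang Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. In *International Conference on Learning Representations*, 2024.

Steffen Dereich, Arnulf Jentzen, and Adrian Riekert. Sharp higher order convergence rates for the Adam optimizer. *arXiv:2504.19426*, 2025.

Timothy Dozat. Incorporating Nesterov momentum into Adam. In *ICLR Workshop*, 2016.

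Baptiste Goujaud, Adrien Taylor, and Aymeric Dieuleveut. Provable non-accelerations of the heavy-ball method. *arXiv:2307.11291*, 2023.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. *arXiv:1412.6980*, 2014.

M. Kreinin and A. Beznosikov. Methods with preconditioning with weight decay regularization. Preprint.

Guanghui Lan and Yi Zhou. Random gradient extrapolation for distributed and stochastic optimization. *SIAM Journal on Optimization*, 28(4), 2018.

Laurent Lessard, Benjamin Recht, and Andrew Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1), 2016.

Huan Li, Yiming Dong, and Zhouchen Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. *arXiv:2505.11840*, 2025.

Ilya Loshchilov and Frank Hutter. Decoupled weight decay regularization. *arXiv:1711.05101*, 2017.

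Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Thomas Pethick, Wanyun Xie, Roman Machacek, and Volkan Cevher. Optimistic dual averaging unifies modern optimizers. *arXiv:2605.11172*, 2026.

Su et al., 2026. Cited as described in Wang and Ning [2026], Section 1.2.

Bangjie Wang and Ning Ning. On the convergence of continuous-time AdamW. *arXiv:2611.20437*, 2026.

Shuo Xie and Zhiyuan Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. *arXiv:2404.04454*, 2024.

Yaxin Yu, Long Chen, and Zeyi Xu. Deterministic Adam-inspired methods with accelerated convergence rate. *arXiv:2604.08742*, 2026.

Pan Zhou, Xingyu Xie, Zhouchen Lin, and Shuicheng Yan. Towards understanding convergence and generalization of AdamW. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2024.
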